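# A PACKING PROOF OF THE GREEDY COVERAGE RATE FOR RELU NETWORKS ON A FIXED SAMPLE GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ryan's greedy coverage theorem [1, Theorem 5.10], which bounds how quickly greedily chosen ReLU neurons capture the $K$ lowest Laplacian eigenvectors of a sample graph. To each greedy step we attach a rectangle. One inner product bounds its area from below, and the rectangles fit without overlap under one curve, so comparing areas gives the theorem. No eigenvalue equation, recurrence or induction is needed. The same comparison gives a stronger bound on the squared coverage gap, in which the factor $K^2$ becomes $2K-1$ and the limiting value $4\varepsilon^2$ becomes $\varepsilon^2$. We also show that linear dependence on $K$ is necessary.

## 1. Setting and notation

We work in the setting of [1]. There are $n$ samples, a target $f\in\mathbb R^n$, and a graph on the samples. The columns of $U_K=[u_1,\dots,u_K]$ are orthonormal eigenvectors for the $K$ smallest eigenvalues of its Laplacian; only their orthonormality will be used. Put $P_K=U_KU_K^\top$ and $P_K^\perp=I-P_K$. For a matrix $H$ with $n$ rows, $\Pi_H$ projects orthogonally onto $\operatorname{col}(H)$, and $\Pi_H^\perp=I-\Pi_H$.

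**Neurons.** Fix a layer $\ell$ with input $\Phi=[H_{\ell-1},\mathbf 1]$. A *neuron* is a vector $\sigma(\Phi\theta)\in\mathbb R^n$, where $\sigma$ takes entrywise positive parts. Let $\mathcal A$ be the set of neurons of unit length. By homogeneity, these are all the normalized nonzero neurons. The least-squares readout from features $Z$ is $g=\Pi_Zf$.

**Coverage.** The *coverage gap* and the *coverage deficit* of $H$ are

$$s_K(H)=\max_{u\in\operatorname{span}(U_K),\ \|u\|=1}\|\Pi_H^\perp u\|,\qquad \delta(H)=\sum_{k=1}^K\|\Pi_H^\perp u_k\|^2 .$$

In the notation of [1], $\delta(H)=K-N_K(H)$. The *gain* of a vector $h\notin\operatorname{col}(H)$ is

$$G_H(h)=\frac{\|U_K^\top\Pi_H^\perp h\|^2}{\|\Pi_H^\perp h\|^2}.$$

We set $G_H(h)=0$ for $h\in\operatorname{col}(H)$, and write $G^*(H)$ for the supremum of the gain over all neurons.

**Definition 1.1** (Representability [1, Definition 5.8])**.** Let $\|v\|_{\mathcal A}$ be the infimum of $\sum_i|a_i|$ over finite expansions $v=\sum_i a_id_i$ with $d_i\in\mathcal A$. Given $\kappa>0$ and $\varepsilon\ge0$, call $U_K$ *$(\kappa,\varepsilon)$-representable* if each unit $u\in\operatorname{span}(U_K)$ has a decomposition $u=v+e$ with $\|v\|_{\mathcal A}\le\kappa$ and $\|e\|\le\varepsilon$.

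## 2. Preliminaries

**Lemma 2.1** (Gap, deficit and gain)**.** *We have $s_K(H)^2\le\delta(H)\le Ks_K(H)^2$. Appending a column $h$ to $H$ lowers $\delta$ by $G_H(h)$ and does not raise $s_K$.*

*Proof.* The first inequality is Cauchy–Schwarz, and the second holds term by term. Appending $h\in\operatorname{col}(H)$ changes nothing. Any other $h$ adds the orthogonal direction $q=\Pi_H^\perp h/\|\Pi_H^\perp h\|$, so it lowers $\|\Pi_H^\perp x\|^2$ by $\langle x,q\rangle^2$ for every $x$. Finally, $\sum_k\langle u_k,q\rangle^2=G_H(h)$. □

## 3. Coverage by greedy neurons

### 3.1. How many greedy steps can fit?

Parts (a) and (c) below, with the second inequality in (b), make up [1, Theorem 5.10]. The first inequality in (b) is the improvement.

**Theorem 3.1** (Greedy coverage rate)**.** *Suppose that $U_K$ is $(\kappa,\varepsilon)$-representable and $0<\alpha\le1$. Starting from any $H^{(0)}$, form $H^{(j+1)}$ by appending to $H^{(j)}$ a neuron of gain at least $\alpha G^*(H^{(j)})$. Put $s_j=s_K(H^{(j)})$ and $\delta_j=\delta(H^{(j)})$.*

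*(a) If $s_t\ge2\varepsilon$, then, reading $1/0$ as $\infty$,*

$$\delta_t\le\Big(\frac1{\delta_0}+\frac{\alpha t}{4K^2\kappa^2}\Big)^{-1}.$$

*(b) For every $t\ge1$,*

$$s_t\le\varepsilon+\kappa\sqrt{\frac{2K-1}{\alpha t}},\qquad\text{and hence}\qquad s_t^2\le\max\Big\{4\varepsilon^2,\ \frac{4K^2\kappa^2}{\alpha t}\Big\}.$$

*(c) If $\operatorname{col}(Z)\supseteq\operatorname{col}(H^{(t)})$, then $\|g-f\|\le s_t\|P_Kf\|+\|P_K^\perp f\|$.*

*Proof.* For (a) and (b) we may assume $s_t>\varepsilon$. Otherwise (b) is immediate, and the hypothesis of (a) forces $s_t=\delta_t=0$. Attach to each step $0\le j<t$ the rectangle

$$B_j=[\delta_{j+1},\delta_j]\times[0,s_j^{-4}].$$

*Each rectangle has area at least $c=\alpha(1-\varepsilon/s_t)^2/\kappa^2$.* Let $H=H^{(j)}$, let $u$ attain the maximum defining $s_j$, and put $r=\Pi_H^\perp u$. Every $d\in\mathcal A$ has $\|\Pi_H^\perp d\|\le1$, so

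$$\langle r,d\rangle^2=\langle u,\Pi_H^\perp d\rangle^2\le\|U_K^\top\Pi_H^\perp d\|^2\le G_H(d)\le(\delta_j-\delta_{j+1})/\alpha .$$

Pairing $r$ with the decomposition $u=v+e$ therefore gives

$$s_j^2=\langle r,v\rangle+\langle r,e\rangle\le\kappa\sqrt{(\delta_j-\delta_{j+1})/\alpha}+\varepsilon s_j. \tag{1}$$

Divide by $s_j^2$ and use $s_j\ge s_t$ to obtain $(\delta_j-\delta_{j+1})s_j^{-4}\ge c$.

*The rectangles fit under one curve.* Their interiors are disjoint. If $x$ lies in the base of $B_j$, then $x\le\delta_j\le Ks_j^2$, so the height of $B_j$ is at most $K^2/x^2$. The height is also at most $s_t^{-4}$. Comparing areas,

$$ct\le\int_{\delta_t}^{\delta_0}\min\Big\{\frac1{s_t^4},\ \frac{K^2}{x^2}\Big\}\,dx. \tag{2}$$

For (a), the integral is at most $K^2(1/\delta_t-1/\delta_0)$, and $s_t\ge2\varepsilon$ gives $c\ge\alpha/(4\kappa^2)$.

For (b), enlarge the range of integration to $[s_t^2,\infty)$. The two entries of the minimum cross at $x=Ks_t^2$, so $ct\le(K-1)/s_t^2+K/s_t^2$. Since $cs_t^2=\alpha(s_t-\varepsilon)^2/\kappa^2$, this is the first inequality. The second follows from $a+b\le2\max\{a,b\}$ and $2K-1\le K^2$.

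For (c), split $f=P_Kf+P_K^\perp f$ to get

$$\|g-f\|\le\|\Pi_{H^{(t)}}^\perp f\|\le s_t\|P_Kf\|+\|P_K^\perp f\|. \qquad\square$$

*Remark 3.2* (Comparison with the original proof). The only earlier proof of this theorem that we know is the one in [1]. It first bounds the best gain by a vector-valued estimate, using a top eigenvector of $M^\top M$, where $M=\Pi_H^\perp U_K$, and the identity $M^\top M=M^\top U_K$. It then restricts to the steps with $s_j\ge2\varepsilon$ and derives a quadratic recurrence for $\delta_j$. That recurrence is inverted after a sign check and solved by induction.

Here a scalar inner product replaces the matrix computation, and the single comparison (2) replaces the recurrence and its solution. The two proofs are related: (1) is the one-step estimate supplied by [1, Lemma 5.9], and integrating $K^2/x^2$ produces the reciprocal deficit used there. The original argument is already elementary. The present one takes fewer steps and retains the constraint $s_j\ge s_t$, which the recurrence discards and which yields the sharper bound in (b).

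*Remark 3.3* (Earlier work). Pairing a residual with an expansion of the target is the standard device of greedy approximation [2, 3]. With an error term it appears in Barron, Cohen, Dahmen and DeVore [4, (2.33)], who then solve a quadratic recurrence. They also prove a single-target bound of the shape $\varepsilon+\kappa/\sqrt t$ for the relaxed greedy algorithm [4, (2.41)]. Several simultaneous targets are treated in [5, 6].

The closest work before [1] is that of Binev, Cohen, Mula and Nichols [7], surveyed in [8, Section 5]. They approximate a subspace greedily, under different selection rules and hypotheses, and control the gap through the deficit. The farthest unit vector $u$ already appears in their worst-case algorithm. Altschuler et al. [9] analyze selection by largest gain for matrix columns, counting steps in phases that halve the distance to the optimal value.

Bounding a number of steps by an integral of reciprocal progress goes back to Karp, Upfal and Wigderson [10], and underlies the variable drift theorem [11]. Our contribution is to apply this idea with the heights $s_j^{-4}$ and the two-part envelope in (2). No result from these papers is assumed in the proof.

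### 3.2. What no choice of neurons can do

**Proposition 3.4** (Necessary dependence on $K$)**.** *Let $H_{\ell-1}=I_n$ and $H^{(0)}=0$. Then $U_K$ is $(\sqrt2,0)$-representable. After any $t<K$ neurons are appended, $s_t=1$ and $\delta_t\ge K-t$.*

*Proof.* Every nonnegative vector is a neuron of this layer. A unit vector $u$ equals $\sigma(u)-\sigma(-u)$, and the squared lengths of these two neurons sum to $1$. Hence $\|u\|_{\mathcal A}\le\sqrt2$. For $t<K$, some unit vector of $\operatorname{span}(U_K)$ is orthogonal to all $t$ appended neurons, so $s_t=1$. Also $\delta_0=K$, and each gain is at most $1$. □

*Remark 3.5.* Let $K\ge2$, and consider bounds that hold for all instances with $\varepsilon=0$ and all $\alpha$. Apply Proposition 3.4 with $\alpha$ tending to $1$. Taking $t=K-1$ shows that a bound $s_t^2\le C_K\kappa^2/(\alpha t)$ requires $C_K\ge(K-1)/2$. Taking $t=\lfloor K/2\rfloor$ shows that a bound $\delta_t\le C'_K\kappa^2/(\alpha t)$ requires $C'_K\ge\lfloor K^2/4\rfloor/2$. Thus the factor $2K-1$ in (b) and the factor $K^2$ in (a) both have the right order.

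## 4. Concluding remarks

*Remark 4.1* (Width and scope). By Theorem 3.1(b), any coverage gap $s>\varepsilon$ is reached after

$$\Big\lceil\frac{(2K-1)\kappa^2}{\alpha(s-\varepsilon)^2}\Big\rceil$$

greedy steps. In the clustered setting of [1, Example 5.12], $\kappa^2$ is proportional to $K$ at a fixed spread-to-margin ratio, so the sufficient number of neurons drops from order $K^3$ to order $K^2$. The proof of Theorem 3.1 applies unchanged to any dictionary $\mathcal A$ of unit vectors. As in [1], it assumes that a neuron of nearly maximal gain is supplied at each step, and it does not address the cost of finding one.
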